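# The Limits of Dynamic Sensing: Sharp Bounds on the Gain over Uniform Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic sensing (Richman and Mannor, 2015) takes a coarse measurement of each test sample and then decides how much of an average resource budget to spend on it. Its benefit is measured by the lift, the error of uniform allocation divided by the error of dynamic allocation. We determine how large the lift can be when $r$ resources buy Gaussian noise of variance $1/r$. Let $U$ be the smallest error attainable with uniform allocation. If the data density and the coarse likelihood are log-concave, then for every classifier in every dimension, $k$ rounds of re-acquisition have error at least $cU^{2-2^{-k}}$, where $c$ is an absolute constant. The exponent is optimal for every $k$. For standard Gaussian data and coarse Gaussian noise of variance $R^2$, we find the largest lift up to constants depending on $R$ and $k$. With one re-acquisition, among problems with $U\ge\epsilon$, it is of order $(\epsilon\sqrt{\log(1/\epsilon)})^{-1/(2+3R^2)}$ as $\epsilon\to0$. A linear classifier with a rare class attains this order.

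## 1. Introduction

A sensor with limited power or time does not have to treat all samples alike. Richman and Mannor (2015) proposed to measure each sample coarsely and then re-acquire it with a precision that depends on the outcome. They characterized the optimal allocation and reported average lifts between 1.09 and 1.31. There are several ways in which one might hope to obtain more:

- The classifier might have a complicated boundary in high dimension, so that samples differ widely in difficulty.
- The coarse measurement might be made more accurate.
- The sample might be re-acquired several times, with all readings used in the decision.

In this paper we find the limit of all three together. We work with the Gaussian noise of their running example. Error means disagreement with the label that the classifier assigns to the clean sample.

We make three contributions. First, under a log-concavity condition, $k$ rounds can reduce an error $U$ at best to order $U^{2-2^{-k}}$, and this order is attained. Unlimited adaptivity can therefore at most square the error. Second, for standard Gaussian data and a fixed level of coarse Gaussian noise, we find the exact order of the largest lift, including its logarithmic factor. Third, we obtain the same one-round answer for the original protocol, which applies the classifier directly to the noisy reading. This last result requires a budget of at least $16(d+\log(1/\epsilon))$ in dimension $d$.

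**Related works** The closest bound on the benefit of allocation is due to Richman and Mannor (2016). It concerns dividing resources among features, for linear predictors under square loss. For allocation among samples, Khetan and Oh (2016) and Bae (2026) relate the gain to a given distribution of difficulties, in crowdsourcing and in language model inference. Limits of adaptive sensing for sparse signals were proved by Arias-Castro et al. (2013) and Castro (2014).

With a single threshold, our problem is the Bayesian test for the sign of a normal mean (Bather, 1962; Lai, 1988; Ekström and Vaicenavicius, 2015). Adaptive sampling near a threshold is also used in nested simulation (Broadie et al., 2011; Giles and Haji-Ali, 2019). Our matching schemes are of this classical type, and we do not claim the fully sequential rate for a threshold as new. Exponents such as $2-2^{-k}$, and the device of comparing a policy with a fixed grid, are familiar from batched bandits (Perchet et al., 2016; Gao et al., 2019).

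Our lower bounds borrow from the study of noise sensitivity. Inequality (4) below is of the kind used by Ledoux (1994). Thresholding a smoothed indicator to get a small boundary is an idea of Kothari et al. (2014) and Neeman (2014). For Gaussian data with no coarse measurement, the exponent 2 can also be deduced by truncation from the subadditivity of rotation sensitivity (Kindler and O'Donnell, 2012).

The present results differ from these in two respects. They hold for every measurable classifier, with no margin condition or model of difficulty and no dependence on the dimension. They also give the joint effect of the number of rounds and the coarse noise level. We know of no earlier bound of this kind on the lift.

Section 2 sets up the model. Section 3 proves the general bound, Section 4 treats Gaussian data, and Section 5 treats the original protocol. Section 6 concludes.

## 2. Model Formulation

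A sample is a random vector $X\in\mathbb R^d$, and $h:\mathbb R^d\to\{0,1\}$ is a measurable classifier. A coarse measurement $\tilde X$ is available free of charge. A *reading* with $r>0$ resources is $X+Z/\sqrt r$, where $Z$ is a fresh standard Gaussian vector. A reading with $r=0$ reveals nothing.

A *$k$-round scheme* takes $k$ readings and outputs a label. The resources $r_j$ of reading $j$ may depend on $\tilde X$, the earlier readings and an independent random seed. For $k=\infty$, any almost surely finite number of readings is allowed. A scheme is *feasible* if $\mathbb E\sum_jr_j\le\beta$. Its error is the probability that its output differs from $h(X)$. This is the loss of Richman and Mannor (2015) with their weight $\Delta P$ equal to 1, as in their example.

Let $D_k$ be the infimum of the errors of feasible $k$-round schemes. Let $U$ be the error of the best rule based on $\tilde X$ and one reading with $r\equiv\beta$. The *lift* is $U/D_k$. We write $e(\tilde x)$ for the error of this best uniform rule given $\tilde X=\tilde x$, so that $U=\mathbb E\,e(\tilde X)$.

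**Assumption A.** For almost every $\tilde x$, the law of $X$ given $\tilde X=\tilde x$ has a density whose product with $\exp(-\beta|x|^2/4)$ is log-concave.

The assumption holds for all $\beta$ when the data density and the coarse likelihood are log-concave in $x$. Additive Gaussian noise and vector quantizers with convex cells have such likelihoods. With these likelihoods it also holds for mixtures of Gaussians with covariance $\sigma^2I$ and means in a ball of radius $\Delta$, provided $\beta\ge2\Delta^2/\sigma^4$.

We use the exponents
$$\alpha_k=2-2^{1-k},\qquad \gamma_k=\frac{\alpha_k}{\alpha_{k+1}}=1-\frac1{2^{k+1}-1},$$
with $\alpha_\infty=2$, $\gamma_\infty=1$ and $\infty\pm1=\infty$. They satisfy
$$\alpha_{k+1}=1+\frac{\alpha_k}2=\frac2{2-\gamma_k},\qquad \gamma_{k+1}=\frac2{3-\gamma_k}.\tag{1}$$

The standard normal density and distribution function are $\varphi$ and $\Phi$. For $\zeta\sim N(b,v)$ and $\kappa>0$, completing the square gives
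$$\mathbb E\exp(-\kappa\zeta^2/2)=(1+\kappa v)^{-1/2}\exp\Big(-\frac{\kappa b^2}{2(1+\kappa v)}\Big).\tag{2}$$

**An example** Let $X\sim N(0,1)$ and $h(x)=\mathbf 1\{x\ge a\}$, and let the coarse noise be Gaussian. Every posterior is then Gaussian. We describe it by a *state* $(t,z)$, where $t$ is its precision (inverse variance) and $z=\sqrt t\,(a-\text{posterior mean})$. Deciding immediately has error $\Phi(-|z|)\le\exp(-z^2/2)$.

A reading with $(M-1)t$ resources, $M\ge1$, leads to the state $(Mt,z')$ with $z'\sim N(\sqrt Mz,M-1)$. For $0<\kappa\le1$ we have $\kappa M\le1+\kappa(M-1)\le M$, so (2) gives
$$\mathbb E\exp\Big(-\frac{\kappa z'^2}2\Big)\le\frac1{\sqrt{\kappa M}}\min\Big\{\exp\Big(-\frac{\kappa z^2}2\Big),\ \exp\Big(-\frac{z^2}2+\frac{z^2}{2\kappa M}\Big)\Big\}.\tag{3}$$
This example will attain the lower bounds of all three theorems.

## 3. Bounding the Achievable Lift

Our main result bounds the error of every dynamic scheme in terms of the uniform error alone.

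**Theorem 1.** Let $k\in\{1,2,\dots,\infty\}$.

(a) Under Assumption A, for every dimension, classifier and budget,
$$D_k\ge2^{-24}\,U^{2-2^{-k}}.$$

(b) There is a constant $C_k$ with the following property. Let $X\sim N(0,1)$, $h(x)=\mathbf 1\{x\ge0\}$ and $\beta\ge1$, and let the coarse noise be Gaussian with variance $1/\beta$. Then $U=\frac1\pi\arctan(1/\sqrt{2\beta})$ and $D_k\le C_kU^{2-2^{-k}}$.

*Proof.* There are four parts. Part 1 shows that a good approximation of $h$ with small average gradient forces the uniform error to be small. Part 2 builds such an approximation from a dynamic scheme. Part 3 averages over the coarse measurement, and Part 4 constructs the matching schemes.

**Part 1** Replacing $X$ by $\sqrt\beta X$, we take $\beta=1$ in Parts 1–3. Fix the coarse measurement and the seed. Let $\nu$ be the conditional law of $X$ and put $e=e(\tilde x)$. We may assume $e>0$.

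We use the following consequence of the isoperimetric inequality of Bakry and Ledoux (1996). If a probability measure $\nu'$ has a density whose product with $\exp(\kappa|x|^2/2)$ is log-concave, then every bounded Lipschitz $f$ satisfies
$$\inf_{b\in\mathbb R}\int|f-b|\,d\nu'\le\sqrt{\frac\pi{2\kappa}}\int|\nabla f|\,d\nu'.$$

By Assumption A, this applies with $\kappa=1/2$ to the posterior $\nu'$ after a reading with one unit of resources. The least error under that posterior is $\inf_b\int|h-b|\,d\nu'$. The triangle inequality and an average over the reading give
$$e\le\int|f-h|\,d\nu+2\int|\nabla f|\,d\nu.\tag{4}$$

Now consider any procedure that spends at most $t$ on every run. By the chain rule, the Kullback–Leibler divergence between its transcripts on inputs $x$ and $x'$ is at most $t|x-x'|^2/2$. By Pinsker's inequality, the probability of any event that it decides is a $(\sqrt t/2)$-Lipschitz function of the input.

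Let $\psi$ equal 0 on $[0,\frac14]$ and 1 on $[\frac34,\infty)$, and be linear in between. Let $q:\mathbb R^d\to[0,1]$ be $(\sqrt t/2)$-Lipschitz, and put $N_q=\{|q-h|\ge\frac14\}$. Since $q$ is continuous, $\psi(q)$ is constant near each point outside $N_q$. Hence
$$\psi(q)=h\ \text{ outside }N_q,\qquad|\nabla\psi(q)|\le\sqrt t\,\mathbf 1_{N_q}\ \text{ a.e.}\tag{5}$$
For $t\ge1$, (4), (5) and Markov's inequality yield
$$e\le3\sqrt t\,\nu(N_q)\le12\sqrt t\int|q-h|\,d\nu.\tag{6}$$

**Part 2** Keep the same conditioning. Suppose that the scheme has conditional error $\delta$ and conditional expected resources at most $B$, where $B\ge1$. Put $\eta=e/\sqrt B\le1$. We claim that
$$\delta\ge2^{-23}\eta^{\alpha_k}.\tag{7}$$

For $k=\infty$, let $q(x)$ be the probability that on input $x$ the scheme spends at most $t$ and outputs 1. This event can be decided with resources $t$, and $\int|q-h|\,d\nu\le\delta+B/t$. Taking $\sqrt t=24B/e$ in (6) gives $\delta\ge\eta^2/576$.

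For finite $k$, we give each round its own cap $t_j\ge1$, defined by
$$\sqrt{t_j}=A\,8^{k-j}\sqrt B\,\eta^{1-\alpha_j},\qquad A=2^{17}.$$
Since $2\alpha_{j+1}=2+\alpha_j$, these caps satisfy
$$\frac{B\sqrt{t_j}}{t_{j+1}}=\frac{64\,e}{A\,8^{k-j}}\qquad(1\le j<k).\tag{8}$$

Let $S_j=r_1+\dots+r_j$. Under our conditioning $r_1$ is deterministic, so $S_1\le B\le t_1$. For $1\le j<k$ define
$$E_j=\{S_i\le t_i\text{ for all }i\le j,\ \ S_{j+1}>t_{j+1}\},$$
and let $\chi_j(x)$ be the probability of $E_j$ on input $x$. Markov's inequality gives $\int\chi_j\,d\nu\le B/t_{j+1}$.

The scheme chooses $r_{j+1}$ before it takes reading $j+1$. Therefore $E_j$ can be decided with resources $t_j$, and $\chi_j$ is $(\sqrt{t_j}/2)$-Lipschitz. This is where the round structure enters: the mass of $\chi_j$ is controlled by $t_{j+1}$, while its slope is controlled by $t_j$.

Let $q(x)$ be the probability that all caps are respected and the output is 1. This function is $(\sqrt{t_k}/2)$-Lipschitz. If $\delta(x)$ denotes the error on input $x$, then
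$$|q(x)-h(x)|\le\delta(x)+\sum_{j<k}\chi_j(x).\tag{9}$$

Put $b_j=2^{-(k-j)}/8$, so that $\sum_{j<k}b_j\le\frac18$, and define
$$f=\psi(q)\prod_{j<k}\big(1-\psi(\chi_j/b_j)\big).$$
Let $N=\{x:\delta(x)\ge\frac18\}$ and $N_j=\{\chi_j\ge b_j/4\}$. By Markov's inequality,
$$\nu(N)\le8\delta,\qquad\nu(N_j)\le\frac{4B}{b_jt_{j+1}}.$$

Wherever the product over $j$ is nonzero, we have $\chi_j\le b_j$ for all $j$. By (9), such a point lies outside $N_q$ unless it lies in $N$. Also, the $j$th factor equals 1 near each point outside $N_j$. Together with (5), this shows that $f=h$ outside $N\cup\bigcup_jN_j$, and that
$$|\nabla f|\le\sqrt{t_k}\,\mathbf 1_N+\sum_{j<k}\frac{\sqrt{t_j}}{b_j}\mathbf 1_{N_j}\quad\text{a.e.}$$

Substituting in (4) and using (8),
$$e\le24\sqrt{t_k}\,\delta+12\sum_{j<k}\frac{B\sqrt{t_j}}{b_j^2t_{j+1}}
=24\sqrt{t_k}\,\delta+\frac{12\cdot64^2}{A}\,e\sum_{j<k}2^{-(k-j)}.$$
The last term is at most $e/2$. Thus $\delta\ge e/(48\sqrt{t_k})=\eta^{\alpha_k}/(48A)$, which proves (7).

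**Part 3** Now regard $e$ and $\delta$ as functions of the coarse measurement and the seed. Let $B$ be one plus the conditional expected resources, so that $\mathbb EB\le2$ for a feasible scheme.

Write $\alpha=\alpha_k$ and $\gamma=\gamma_k$. By (1), $\gamma/\alpha+\gamma/2=1$. Hence (7) and Hölder's inequality give
$$\mathbb E\,e^\gamma\le\mathbb E\big[(2^{23}\delta)^{\gamma/\alpha}B^{\gamma/2}\big]\le(2^{23}\,\mathbb E\delta)^{\gamma/\alpha}\,2^{\gamma/2}.$$
Since $\alpha\le2$, we obtain
$$D_k\ge2^{-24}\big(\mathbb E\,e(\tilde X)^{\gamma_k}\big)^{\alpha_k/\gamma_k}.\tag{10}$$
We have $e^\gamma\ge e$ and $\alpha_k/\gamma_k=2-2^{-k}$, so (a) follows.

**Part 4** Consider the example of Section 2 and fix a price $\lambda>0$. Define the *cost* of a scheme as its error plus $\lambda$ times its expected resources. A scheme of cost at most $\lambda\beta$ is feasible and has error at most $\lambda\beta$.

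We claim that for each $k\in\{0,1,\dots,\infty\}$ there are constants $K_k$ and $\kappa_k\in(0,1]$ such that, from any state $(t,z)$, some $k$-round scheme has cost at most
$$K_k(\lambda t)^{\gamma_k/2}\exp(-\kappa_kz^2/2).\tag{11}$$

For $k=0$, decide immediately. To pass from $k$ to $k+1$, first raise the precision to $Mt$ and then use the $k$-round scheme. Put $w=\lambda Mt$ and $v=\sqrt{\lambda t}\exp(-\kappa_kz^2/2)$. By (3), the cost is at most
$$(w-\lambda t)+K_k\kappa_k^{-1/2}\,w^{(\gamma_k-1)/2}\,v.$$
Choose $w=\max\{\lambda t,v^{\gamma_{k+1}}\}$. By (1), the cost is then at most $(1+K_k\kappa_k^{-1/2})v^{\gamma_{k+1}}$. This is (11) with $\kappa_{k+1}=\kappa_k\gamma_{k+1}$.

For $k=\infty$, decide immediately if $\lambda t\ge1$. Otherwise multiply the precision by 4 in each round. Let $(4^jt,z_j)$, $j\ge0$, be the resulting states and put $w_j=\lambda4^jt$. Stop at the first $j$ with $\exp(-z_j^2/2)\le w_j$. Only stages with $w_j<4$ are reached. Whether the scheme stops or continues at stage $j$, that stage costs at most
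$$3\min\{w_j,\exp(-z_j^2/2)\}\le3w_j^{3/4}\exp(-z_j^2/8).$$
By (3) with $\kappa=\frac14$ and $M=4^j$, the expected total is at most
$$6\sqrt{\lambda t}\,\exp(-z^2/8)\sum_{j:\,w_j<4}w_j^{1/4}.$$
The sum is bounded by an absolute constant, which proves (11).

In the setting of (b), the uniform rule sees $X$ with total precision $2\beta$ and outputs the sign of the pooled observation. This gives the stated value of $U$, which is of order $\beta^{-1/2}$.

The coarse measurement moves the state from $(1,0)$ to precision $1+\beta\le2\beta$. By (3) and (11), the expected cost is at most $C(\lambda\beta)^{\gamma_k/2}\beta^{-1/2}$, with $C$ depending only on $k$. This equals $\lambda\beta$ when $\lambda\beta=(C\beta^{-1/2})^{2/(2-\gamma_k)}$. By (1), the exponent is $2-2^{-k}$, and (b) follows. □

**Remark 1.** The constant in (a) does not depend on $k$. Under Assumption A, reaching error $O(U^2)$ therefore takes at least $\log_2\log(1/U)-O(1)$ rounds, whatever the classifier.

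**Remark 2.** Assumption A cannot simply be dropped. Let $X=\pm1$ with probability $p/2$ each, and let $X=x_0$ otherwise. Take $h(x)=\mathbf 1\{x\ge0\}$, $\beta=1$ and coarse Gaussian noise of variance 1. Then $U\ge p\,\Phi(-\sqrt2)$. Spend $1/(2p)$ when $\tilde X<x_0/2$, and otherwise output 1. For large $x_0$ this scheme is feasible and has error at most $\exp(-1/(4p))$.

**Remark 3.** Richman and Mannor also suggest basing the allocation on other side information. They assume that $G(x,r)=\mathbb P(h(x+Z/\sqrt r)\ne h(x))$ decreases in $r$. Under that assumption, and for log-concave data, even an allocation that sees $X$ itself satisfies $\mathbb E\,G(X,r)\ge U_0^2/576$. Here $U_0$ is the best uniform error with no coarse measurement. To see this, normalize $\beta=1$ and let $q(x)=\mathbb E\,h(x+Z/\sqrt t)$. Then
$$\mathbb E|q(X)-h(X)|=\mathbb E\,G(X,t)\le\mathbb E\,G(X,r)+1/t,$$
and (6) with $\sqrt t=24/U_0$ gives the claim.

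## 4. Gaussian Data Distribution

The example in Theorem 1(b) has a very accurate coarse measurement. We now hold the coarse noise fixed. Let $X\sim N(0,I_d)$ and $\tilde X=X+R\tilde Z$, where $0<R<\infty$ and $\tilde Z$ is an independent standard Gaussian vector. Define
$$s=R^{-2},\qquad\rho^2=\frac1{1+R^2},\qquad\theta_k=\frac1{1-\rho^2(1-\gamma_k)},$$
and
$$\Psi_k(\epsilon)=\Big[\epsilon\big(\epsilon\sqrt{\log(1/\epsilon)}\big)^{\theta_k-1}\Big]^{\alpha_k}.$$
From here on, the positive constants $c,C,\epsilon_0$ and those implicit in $\asymp$ and $O(\cdot)$ depend only on $R$ and $k$.

**Theorem 2.** Fix $R$ and $k\in\{1,2,\dots,\infty\}$. In this Gaussian model, the following hold for all $0<\epsilon\le\epsilon_0$.

(a) For every dimension, classifier and budget with $U\ge\epsilon$, we have $D_k\ge c\,\Psi_k(\epsilon)$.

(b) Let $d=1$, $\beta=16(1+\log(1/\epsilon))$ and $h(x)=\mathbf 1\{x\ge a\}$, where $\Phi(-a)=100\epsilon$. Then $U\ge\epsilon$ and $D_k\le C\,\Psi_k(\epsilon)$.

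Consequently, the supremum of the lift over all problems with $U\ge\epsilon$ is of order $\epsilon/\Psi_k(\epsilon)$.

*Proof.* We first reduce to large budgets. We then show that the conditional error in (10) cannot be too concentrated, and finally construct the scheme for (b).

We use two classical results. Let $Y,Y'$ be jointly Gaussian standard vectors with cross-covariance $\tau I$, where $0\le\tau<1$.

- **Hypercontractivity** (Nelson, 1973). If $\mathbb P(Y\in S)=m$, then $\mathbb E[\mathbb P(Y\in S\mid Y')^2]\le m^{2/(1+\tau^2)}$.
- **Borell's inequality** (Borell, 1985). If $f,g$ take values in $[0,1]$, with $\mathbb Ef(Y)=\Phi(-a)$ and $\mathbb Eg(Y')=\Phi(-a')$, then $\mathbb E f(Y)g(Y')\le\mathbb P(Y_1\ge a,Y_1'\ge a')$. This form follows from the one for indicators by adding one Gaussian coordinate for each function.

Write $\ell=\log(1/\epsilon)$ and drop the index from $\alpha_k,\gamma_k,\theta_k$. If $\Phi(-a)\asymp\epsilon$, then $a\asymp\sqrt\ell$ and $\exp(-a^2/2)\asymp a\epsilon$. Therefore
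$$\Lambda:=a^{-1}\exp(-\theta a^2/2)\quad\text{satisfies}\quad\Lambda^\alpha\asymp\Psi_k(\epsilon).\tag{12}$$
Also $\Psi_k(\epsilon)\ge\epsilon^2$, because $\theta\ge1$ and $\alpha\theta\le\alpha/\gamma\le2$.

**Part 1** The precision-weighted average of $\tilde X$ and the uniform reading is sufficient for $X$. It is a reading of precision $T=s+\beta$, and its squared correlation with $X$ is $T/(1+T)$.

Let $m\le\frac12$ be the probability of the smaller class, and let $P$ be its posterior probability given this reading. Hypercontractivity gives
$$U\ge\mathbb E[P(1-P)]=m-\mathbb EP^2\ge m\big(1-m^{1/(1+2T)}\big).\tag{13}$$

Suppose that $U\ge\epsilon$, so that $m\ge\epsilon$. If $\beta<\ell$, raise the budget to $\ell$, which cannot increase $D_k$. For small $\epsilon$ we then have $1+2T\le5\ell$. By (13), the new uniform error is at least
$$\frac{m\log(1/m)}{10\,\ell}\ge\frac\epsilon{10}.$$
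It is thus enough to prove the bound in (a) when $\beta\ge\ell$ and $U\ge\epsilon/10$.

**Part 2** Let $Y$ be the pooled reading and $Y'$ the coarse measurement, both standardized. Their cross-covariance is $\tau I$, where $\tau^2=\rho^2(1+1/T)$. Since $T\ge\ell$, the quantity $\sigma^2=1-\tau^2$ is at least $(1-\rho^2)/2$ for small $\epsilon$.

We have $e(\tilde X)=\mathbb E[\min(P,1-P)\mid Y']$, and $P$ is a function of $Y$. After scaling down, we obtain a function $f$ with values in $[0,1]$ such that
$$e(\tilde X)\ge F:=\mathbb E[f(Y)\mid Y'],\qquad\mathbb Ef(Y)=\epsilon/10=:\Phi(-a).$$
We compare $F$ with
$$F_*=\mathbb P(Y_1\ge a\mid Y')=\Phi(-\zeta),\qquad\zeta=(a-\tau Y_1')/\sigma.$$

Fix $y>0$ and apply Borell's inequality with $g=\mathbf 1\{F>y\}$. If $H=\{Y_1'\ge a'\}$ has the same probability as $\{F>y\}$, then
$$\mathbb E(F-y)_+\le\mathbb E[(F_*-y)\mathbf 1_H]\le\mathbb E(F_*-y)_+.$$
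The means of $F$ and $F_*$ agree, so $\mathbb E\min(F,y)\ge\mathbb E\min(F_*,y)$. For $\gamma<1$ we have
$$x^\gamma=\gamma(1-\gamma)\int_0^\infty\min(x,y)\,y^{\gamma-2}\,dy.$$
Hence $\mathbb EF^\gamma\ge\mathbb EF_*^\gamma$. For $\gamma=1$ this holds with equality.

To estimate the right side, use $\Phi(-\zeta)\ge\varphi(\zeta)/(1+|\zeta|)$. By (2),
$$\mathbb E\exp(-\gamma\zeta^2/2)\ge\sigma\exp(-\gamma\theta'a^2/2),\qquad\theta'=\frac1{1-\tau^2(1-\gamma)}\le\theta+\frac1\ell.$$
Reweighting the law of $\zeta$ by $\exp(-\gamma\zeta^2/2)$ gives a Gaussian with mean in $[0,a/\sigma]$ and variance at most $1/\gamma\le\frac32$. At least half of its mass lies in $|\zeta|\le a/\sigma+2$. Since $a^2=O(\ell)$, we conclude that
$$\mathbb E\,e(\tilde X)^\gamma\ge\mathbb EF_*^\gamma\ge c\,a^{-\gamma}\exp(-\gamma\theta a^2/2)=c\Lambda^\gamma.$$
Now (10) and (12) prove (a).

**Part 3** Take the instance in (b), and define $\Lambda$ with its threshold $a$. For small $\epsilon$ we have $1+2T\le40\ell$ and $\log(1/m)\ge\ell/2$. By (13),
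$$U\ge100\epsilon\,(1-\exp(-1/80))\ge\epsilon.$$

After the coarse measurement the state is $t=1+s$ and $z=\sqrt t\,(a-\rho Y')$, with $Y'\sim N(0,1)$. Since $t=1/(1-\rho^2)$, (2) gives
$$\mathbb E\exp(-\gamma z^2/2)\le\exp(-\gamma\theta a^2/2).\tag{14}$$
Call the outcome *typical* if $|Y'|\le2a$. The other outcomes have probability $O(\epsilon^3)$, and on them we guess without a reading. On typical outcomes $z^2=O(\beta)$, because $a^2\le2\ell\le\beta$.

Fix a price $\lambda$. On a typical outcome, put
$$v=\sqrt{\lambda t}\exp(-z^2/2),\qquad w=\max\{\lambda\beta/2,\ v^\gamma\}.$$
Use the first reading to raise the precision to $Mt=w/\lambda$, and continue with the $(k-1)$-round scheme of (11).

Here $M\ge\beta/(2t)\ge1$ and $z^2/M=O(1)$. The second bound in (3), followed by (1), shows that the conditional cost is at most
$$w+Cw^{(\gamma_{k-1}-1)/2}v\le\lambda\beta/2+(1+C)v^\gamma.$$
By (14) and $\beta\ge a^2$, the overall cost is at most
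$$\lambda\beta/2+C(\lambda\beta)^{\gamma/2}\Lambda^\gamma+O(\epsilon^3).$$
Choose $\lambda\beta=K\Lambda^\alpha$. Since $\gamma(1+\alpha/2)=\alpha$, the middle term is $CK^{\gamma/2}\Lambda^\alpha$. For a large enough constant $K$, the cost is at most $\lambda\beta$. The scheme is then feasible and has error $O(\Psi_k(\epsilon))$, which proves (b).

Part (b) gives a lift of at least $c\epsilon/\Psi_k(\epsilon)$. For the matching upper bound, apply (a) at $\min(U,\epsilon_0)$ and note that $\epsilon/\Psi_k(\epsilon)$ is nonincreasing on $(0,\epsilon_0]$. □

**Remark 4.** The exponent $\theta_k$ is the one in reverse hypercontractivity (Borell, 1982), and the rearrangement in Part 2 supplies the logarithmic factor. Apart from that factor, the best error is $\epsilon^{\alpha_k\theta_k}$, with the following exponents.

| Rounds | $R\to\infty$ | $R=1$ | $R\to0$ |
|---|---|---|---|
| 1 | $1$ | $6/5$ | $3/2$ |
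| 2 | $3/2$ | $21/13$ | $7/4$ |
| 3 | $7/4$ | $105/58$ | $15/8$ |
| $\infty$ | $2$ | $2$ | $2$ |

In terms of this exponent, improving the coarse measurement from useless to arbitrarily accurate is worth exactly one round.

## 5. Results for the Original Protocol

So far both allocations were allowed the best decision rule. Richman and Mannor instead apply $h$ directly to the new reading, so their loss is
$$L(r)=\mathbb P\big(h(X+Z/\sqrt{r(\tilde X)})\ne h(X)\big).$$
Where $r=0$, we allow any guess based on $\tilde X$. Let $L_{\rm unif}$ be the loss of $r\equiv\beta$, and let $L_{\rm opt}$ be the infimum of $L(r)$ subject to $\mathbb E\,r(\tilde X)\le\beta$.

**Theorem 3.** Fix $R$ in the Gaussian model of Section 4, and let $0<\epsilon\le\epsilon_0$. Over all dimensions, classifiers and budgets with $L_{\rm unif}\ge\epsilon$ and $\beta\ge16(d+\log(1/\epsilon))$,
$$\sup\frac{L_{\rm unif}}{L_{\rm opt}}\asymp\Big(\epsilon\sqrt{\log(1/\epsilon)}\Big)^{-1/(2+3R^2)}.$$
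The linear classifier of Theorem 2(b) attains this order.

*Proof.* Since $\theta_1-1=1/(2+3R^2)$, the right side is $\epsilon/\Psi_1(\epsilon)$. We prove the upper bound and then give an allocation that attains it.

**Part 1** We show that $U\ge\epsilon/72$. Let $q(x)$ be the probability that the best uniform rule outputs 1 on input $x$, averaged over both the coarse and the fine noise. Then $\mathbb E|q(X)-h(X)|=U$, so $\mathbb P(X\in N_q)\le4U$.

The coarse measurement is itself a reading with $s$ resources, and $s\le\beta$ for small $\epsilon$. Hence (5) holds for $f=\psi(q)$ with $t=2\beta$.

Let $X_v=X+vZ/\sqrt\beta$ for $0\le v\le1$, and let $Q=\{x:|x|^2\le\beta\}$. We need three facts.

- Each $X_v$ is a centered Gaussian with covariance at most $2I$. Markov's inequality for $\exp(|X_v|^2/8)$ gives $\mathbb P(X_v\notin Q)\le2^{d/2}\exp(-\beta/8)\le\epsilon/4$.
- On $Q$, the density of $X_v$ is at most $\exp(1/2)<2$ times the density of $X$.
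- Given $X_v=x\in Q$, the vector $Z$ is Gaussian with covariance at most $I$ and mean of norm at most 1. Thus $\mathbb E[\,|\nabla f(x)\cdot Z|\mid X_v=x]\le2|\nabla f(x)|$.

Suppose that $X_0$ and $X_1$ lie in $Q\setminus N_q$ and have different labels. Then the segment between them lies in $Q$, and $f$ changes by 1 along it. Therefore
$$\begin{aligned}L_{\rm unif}&\le\frac\epsilon2+3\,\mathbb P(X\in N_q)+\frac1{\sqrt\beta}\int_0^1\mathbb E\big[|\nabla f(X_v)\cdot Z|;\,X_v\in Q\big]\,dv\\&\le\frac\epsilon2+(3+4\sqrt2)\,\mathbb P(X\in N_q)\le\frac\epsilon2+36U.\end{aligned}$$
This gives $U\ge\epsilon/72$. By Theorem 2(a), $L_{\rm opt}\ge D_1\ge c\Psi_1(\epsilon)$. Applying this with $\min(L_{\rm unif},\epsilon_0)$ in place of $\epsilon$ bounds the lift as before.

**Part 2** In the instance of Theorem 2(b), we have $L_{\rm unif}\ge U\ge\epsilon$. Let $(t,z)$ be the state after the coarse measurement, and allocate
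$$r=\frac\beta2\Big(1+\frac{\exp(-z^2/3)}J\Big),\qquad J=\mathbb E\exp(-z^2/3).$$
Then $\mathbb Er=\beta$.

The posterior density at $a+y$ is at most $\sqrt t\,\varphi(z)\exp(\sqrt t\,|zy|)$. On typical outcomes $tz^2=O(r)$, so the conditional error is at most
$$\sqrt t\,\varphi(z)\int_{\mathbb R}\exp\big(C\sqrt r\,|y|-ry^2/2\big)\,dy=O\Big(\frac{\exp(-z^2/2)}{\sqrt r}\Big).$$
Averaging, and using (14) with $\gamma=\frac23$, gives
$$L(r)=O\big(\beta^{-1/2}J^{3/2}+\epsilon^3\big)=O\big(a^{-1}\exp(-\theta_1a^2/2)+\epsilon^3\big).$$
By (12), this is $O(\Psi_1(\epsilon))$. □

## 6. Conclusion

Under Gaussian sensing noise and Assumption A, the uniform error alone limits what dynamic sensing can achieve. One re-acquisition gives a lift of order at most $U^{-1/2}$, and any number of them gives at most order $U^{-1}$. For standard Gaussian data with fixed coarse noise, the largest lift is attained up to constants by a threshold with a rare class, so complicated boundaries and high dimension do not raise it.

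Two questions remain open:

- Our constants are far from optimal, so the theorems describe orders of growth and do not give useful numerical bounds at moderate error. Finding the sharp constants would also show whether thresholds are exactly extremal.
- The proofs use the fact that information grows linearly with the resources. The largest lift is not determined here for other relations between resources and noise, such as quantization with $r$ bits.
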